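# Difference-in-Differences with Interference and Non-Parallel Trends: Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Place-based policies affect untreated neighbors, and they are seldom assigned independently of local trends. I determine how accurately causal effects can be recovered when both problems are present. Units occupy any $n$ locations in $\mathbb R^d$, mean untreated trends are bounded, and treatments at distance $r$ or more move these trends by at most $\kappa(r)$. Trends are parallel only given an unobserved variable. The researcher holds an assignment model with overlap and a list of at most $e^K$ candidate trends. Either the assignment given the unobservable is within $K$ nats of the model, or the true trends are on the list and the true assignment has overlap. For the least favorable working models, and with residual covariance bounded in operator norm, I find the minimax error for the direct effect up to constants, for every set of locations, every $\kappa$, and every $1\le K\le n$. A doubly robust estimator attains it with no exposure mapping and no mixing condition on treatments. On a grid with $\kappa(r)=r^{-\gamma}$, the rate is $(K/n)^{\gamma/(2\gamma+d)}$, while the rate for the total effect is logarithmic.

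## 1 Introduction

A difference-in-differences (DID) study of a place-based policy faces two threats. The policy reaches the comparison group, and the treated places may have been chosen because of their prospects. Economic zones are an example. Firms move across zone boundaries, and officials who select a limited number of sites in a county may know which counties are about to grow.

Xu (2023) addresses the first threat in a finite population with spatially correlated treatments. She shows that canonical DID generally misses the direct effect, and she constructs doubly robust estimators under a modified parallel trends assumption. She leaves open what can be learned under interference when that assumption fails. She also gives no estimator of the overall direct effect beyond a weighted average that needs correctly specified weights.

In this paper, I allow trends to be parallel only given an unobserved variable $S$, and I measure the failure by one number $K$. On the assignment side, $K$ bounds the information that treatments carry about $S$, plus the error in the researcher's assignment model. On the outcome side, $e^K$ bounds the number of trend patterns that the researcher entertains. Only one of the two descriptions has to be right. In both cases, mean untreated trends are bounded and spillovers from distance $r$ are at most $\kappa(r)$.

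The main result is Theorem 4.2. For the least favorable working models and residual covariance bounded in operator norm, the minimax error for the overall direct effect has the order of
$$
R(K)=\min_{r_1,\dots,r_n}\left\{\frac1n\sum_i\kappa(r_i)+\frac1n\Big(K\sum_iN_i(r_i)\Big)^{1/2}\right\}.\tag{1}
$$
Here $N_i(r)$ counts the units at distance less than $r$ from $i$. The constants depend only on the dimension and on overlap. The result holds for every $n$ and every arrangement of the units, so dense cities and sparse regions can coexist.

There are three main implications.

1. If units are a fixed distance apart and $\kappa(r)\to0$, the direct effect is uniformly consistently estimable in this model exactly when $K=o(n)$. On the outcome side, this covers trends with a growing number of unknown components under a completely unknown assignment mechanism with overlap.
2. Correlated assignment makes hidden confounding more damaging. On a grid with $\kappa(r)=r^{-\gamma}$ and $\gamma>d/2$, a departure of $K$ nats from an independent design with overlap costs at most order $(K/n)^{1/2}$. A departure from a design with loose local quotas costs order $(K/n)^{\gamma/(2\gamma+d)}$. This loss is one of identification, and knowing the distribution of the data does not remove it.
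3. On the same grid, the total effect, which includes spillovers, is also estimable exactly when $K=o(n)$. Its rate is only $\{\log(2n/K)\}^{-\gamma/d}$.

**Related Literature**: Rambachan and Roth (2023) and Wang et al. (2026) study violations of parallel trends without interference. Sato and Sugasawa (2026) avoid exposure mappings under parallel trends given the neighborhood treatment vector. Leung (2024) and Owusu and Avila Márquez (2026) examine how dependent treatments change the meaning of standard contrasts. Khot et al. (2025) allow both interference and latent confounding, assuming that a substitute confounder can be recovered. Kandiros, Harshaw and Sävje (2026) develop minimax theory for network experiments. The exponent $\gamma/(2\gamma+d)$ also arises for other estimands in optimally designed spatial experiments (Leung 2022b; Faridani and Leung 2026). Divergence and entropy restrictions on confounding appear, without interference, in Jin, Ren and Zhou (2022) and Jiang, Wei and Kocaoglu (2023).

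Several tools are borrowed. Bounding bias by information follows Russo and Zou (2016) and Xu and Raginsky (2017). Averaging over sets of nonconflicting units follows Janson (2004). Balancing weights are studied by Zubizarreta (2015) and Hirshberg and Wager (2021). Theorem 3.1 is a duality of the kind in Donoho (1994), and Lemma A.2 adapts the covering argument of Wyner (1975). To my knowledge, the rate (1) and its matching lower bound are new.

## 2 Setup

### 2.1 Environment

The population is a set $D\subset\mathbb R^d$ of $n\ge2$ units, with distance $\rho(i,j)=\max_l|i_l-j_l|$. For $r\in(0,\infty]$, let
$$
A_i(r)=\{j\in D:\rho(i,j)<r\},\qquad N_i(r)=|A_i(r)|.
$$
"The grid" means $D=\{1,\dots,L\}^d$. Observed attributes are held fixed, and every object below may depend on them.

There are two periods. The treatment vector is $W\in\{0,1\}^D$, and the potential outcomes $y_{it}(w)$ are integrable random variables. The researcher observes $W$ and $Y_{it}=y_{it}(W)$. Write $\Delta y_i(w)=y_{i2}(w)-y_{i1}(w)$ and $\Delta Y_i=\Delta y_i(W)$.

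The unobserved variable $S$ takes values in any standard Borel space, so it can be an entire spatial field. A *model* is a joint law of $S$, $W$ and the potential outcomes. Two models are *observationally equivalent* if they give the same law to $(W,Y)$. Define
$$
e_i=\Delta Y_i-\mathbb E(\Delta Y_i\mid W,S),\qquad \sigma^2=\mathbb E\,\lambda_{\max}\{\operatorname{Var}(e\mid W,S)\}\in[0,\infty].
$$
Logarithms are natural. The symbol $\asymp$ denotes equality up to positive constant factors.

### 2.2 Estimands of Interest

The overall direct effect is
$$
\tau=\frac1n\sum_iW_i\,\mathbb E\big[y_{i2}(1,W_{-i})-y_{i2}(0,W_{-i})\mid W,S\big].
$$
Dividing by the observed treated share gives the average direct effect on the treated. The other treatments stay at their realized values, as in the assignment-conditional effects of Sävje, Aronow and Hudgens (2021). The lower bounds below apply to $\mathbb E\tau$ as well. Appendix B treats the total effect.

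## 3 Identification

The following assumptions are maintained throughout.

**Assumption 1** (No Anticipation). $y_{i1}(w)$ does not depend on $w$.

**Assumption 2** (Latent Parallel Trends). For every $i$ and every $w$ with $w_i=0$,
$$
\mathbb E[\Delta y_i(w)\mid W,S]=f_i(w,S)\in[-1,1].
$$

**Assumption 3** (Approximate Neighborhood Interference). There is a known nonincreasing $\kappa:(0,\infty]\to[0,2]$, with $\kappa(\infty)=0$, such that
$$
|f_i(w,S)-f_i(w',S)|\le\kappa(r)
$$
whenever $w_i=w_i'=0$ and $w,w'$ agree on $A_i(r)$.

With constant $S$, Assumption 2 is parallel trends given the whole treatment vector. At the other extreme, it holds automatically when $S$ collects all potential trends and these are bounded by one. The bound of one is a choice of scale. Selection on unit fixed effects and on gains from own treatment is unrestricted.

Assumption 3 is a uniform version, as in Leung (2022b), of the condition in Leung (2022a) and Xu (2023). I do not require $\kappa(r)\to0$ unless I say so.

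A law $Q$ on $\{0,1\}^D$ has *overlap* $\epsilon$ if $Q(W_i=0\mid W_{-i})\ge\epsilon$ almost surely for all $i$. Fix $\epsilon\in(0,1/3]$. The researcher has two working models.

**Definition 3.1** (Assignment model). Given $Q$ with overlap $\epsilon$, let $\mathcal D(Q,K)$ be the set of models for which
$$
K_Q:=\mathrm{KL}(P_{S,W}\,\|\,P_S\otimes Q)=I(S;W)+\mathrm{KL}(P_W\|Q)\le K.
$$

The mutual information $I(S;W)$ measures confounding, and the second term measures misspecification. In this class, $f_i$ can differ arbitrarily across units.

**Definition 3.2** (Outcome model). Let $\mathcal G$ be a nonempty finite list of arrays $g=(g_i)_{i\in D}$, where $g_i$ maps $\{w:w_i=0\}$ to $[-1,1]$. Let $\mathcal O(\mathcal G,\eta)$ be the set of models for which $P_W$ has overlap $\epsilon$ and
$$
\mathbb E\min_{g\in\mathcal G}\frac1n\sum_i\max_{w:w_i=0}|f_i(w,S)-g_i(w)|\le\eta.
$$

In this class, the law of $W$ is otherwise unrestricted, as is its dependence on $S$.

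### 3.1 Linear DID Estimators

A linear DID estimator has the form $T(a)=n^{-1}\sum_ia_i(W)\Delta Y_i$, where $a_i(W)=1$ whenever $W_i=1$. Assumptions 1 and 2 give
$$
T(a)-\tau=\frac1n\sum_ia_ie_i+\frac1n\sum_ia_i\,f_i\big((0,W_{-i}),S\big).\tag{2}
$$
The smallest worst-case bias among these estimators is
$$
\beta_Q(K)=\inf_a\sup_{\mathcal D(Q,K)}|\mathbb E\,T(a)-\mathbb E\tau|.
$$

**Theorem 3.1.** For every $Q$ with overlap $\epsilon$ and every $K\ge0$, the largest difference in $\mathbb E\tau$ between two observationally equivalent models in $\mathcal D(Q,K)$ is exactly $2\beta_Q(K)$.

Thus, when residuals are unrestricted, no nonlinear estimator has smaller worst-case bias under any assignment model.

### 3.2 Least Favorable Assignment

The next result shows how large this difference can be. The minimum in (1) is over $r_i\in(0,\infty]$. It is attained, since only the distances $\rho(i,j)$ and $\infty$ need to be considered. Put $c_d=1/(576\cdot3^d)$.

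**Theorem 3.2.** For every $D$, every $\kappa$ and every $0<K\le n$, there is a law $Q$ with overlap $1/3$ that has the following properties.

(i) The class $\mathcal D(Q,K)$ contains two observationally equivalent models, both with $W\sim Q$ and $\sigma=0$. In the first, $S$ is independent of $W$ and $\mathbb E\tau\ge c_dR(K)$. In the second, treatment has no effect of any kind.

(ii) If $K\ge10\log(5n)$, there is also a list $\mathcal G$ with $\log|\mathcal G|\le K$ such that $\mathcal D(Q,K)\cap\mathcal O(\mathcal G,0)$ contains two observationally equivalent models whose values of $\mathbb E\tau$ differ by at least $c_dR(K)$. These models have bounded outcomes, but I do not claim that $\sigma$ is bounded uniformly in $n$.

The law $Q$ divides the population into districts and treats about half of each district, with a loose quota. In the first model, a district's outcomes rise when its treated count reaches the quota. The count often equals the quota, and then every treated unit is pivotal. In the second model, a district-wide trend is slightly associated with whether the quota is reached. Very little information per district is enough to imitate a direct effect on all of its members.

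Pre-treatment outcomes are identically zero in both models. No test of pre-trends can separate them.

## 4 Finite-Sample Properties of the Doubly Robust Estimator

Fix $1\le K\le n$, a law $Q$ with overlap $\epsilon$, and a list with $\log|\mathcal G|\le K$. Choose radii $r_i$ that attain (1), and abbreviate $A_i=A_i(r_i)$ and $N_i=|A_i|$. Order the units by nondecreasing radius, writing $i<j$ for this order. Let $W^{[i]}$ agree with $W$ on $A_i\setminus\{i\}$ and be zero elsewhere.

**Assignment weights.** Mark each unit $j$ independently with probability $q_j=1/(2^{d+1}N_j)$. Let $H$ consist of the marked units $i$ for which no $j\in A_i$ with $j>i$ is marked. For $i\in H$, put
$$
\pi_i^H=Q\big(W_i=0\mid W_j:\ j\notin H\text{ or }j<i\big),
$$
with the value one when the conditioning event is $Q$-null. Averaging over the marks alone, define
$$
a_i^Q=1-(1-W_i)\,\mathbb E_H\big[1/\pi_i^H\mid i\in H\big].
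$$
These propensity scores condition on all of a unit's neighbors, which controls spillovers. They omit a sparse set of other treatments, which creates a martingale without any mixing condition.

**Balancing weights.** Define the imbalance
$$
\Xi(a)=\max_{g\in\mathcal G}\Big|\frac1n\sum_ia_i\,g_i(W^{[i]})\Big|.
$$
Let $a^B$ minimize $\Xi$ among the weights $a_i=1-(1-W_i)\omega_i$ with $1\le\omega_i\le1/\epsilon$. This is a linear program, and it does not use $Q$.

**Estimator.** Let $\hat\tau$ be the point closest to $T(a^B)$ in the interval
$$
\big[\,T(a^Q)-\Xi(a^Q),\ T(a^Q)+\Xi(a^Q)\,\big].\tag{3}
$$

**Theorem 4.1.** Let $C_d=2^{(d+5)/2}$. For every $\eta\ge0$ and every model in $\mathcal D(Q,K)\cup\mathcal O(\mathcal G,\eta)$,
$$
\mathbb E|\hat\tau-\tau|\le\frac{C_d}{\epsilon}\Big\{R(K)+\eta+\frac{\sigma}{\sqrt n}\Big\}.
$$

Given bounds on $\eta$ and $\sigma$, Markov's inequality turns this into a conservative finite-sample confidence interval.

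To state optimality, define
$$
\mathfrak M(K)=\sup_{Q,\mathcal G}\ \inf_T\ \sup_{\substack{\mathcal D(Q,K)\cup\mathcal O(\mathcal G,0)\\ \sigma\le1}}\mathbb E|T-\tau|.
$$
The outer supremum is over laws with overlap $\epsilon$ and lists with $\log|\mathcal G|\le K$. The infimum is over all estimators, which may use $Q$, $\mathcal G$, $K$ and $\kappa$.

**Theorem 4.2** (Minimax rate). For every $D\subset\mathbb R^d$, every $\kappa$ and every $1\le K\le n$,
$$
\frac{c_d}{2}\,R(K)\le\mathfrak M(K)\le\frac{2C_d}{\epsilon}\,R(K).
$$

**Corollary 4.1.** Consider a sequence of populations whose units are at least distance one apart. Fix $d$, $\epsilon$ and $\kappa$, with $\kappa(r)\to0$ as $r\to\infty$, and let $1\le K_n\le n$. Then $\mathfrak M(K_n)\to0$ if and only if $K_n/n\to0$.

The next result isolates the role of correlation among treatments.

**Proposition 4.1.** On the grid, let $\kappa(r)=\min\{1,r^{-\gamma}\}$ with $\gamma>0$ and $\gamma\ne d/2$. Let $1\le K\le n$, and let $Q$ be a product law with overlap $\epsilon$. Over the models in $\mathcal D(Q,K)$ with $\sigma\le1$,
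$$
\mathbb E|T(a^Q)-\tau|\le C\,(K/n)^{\min\{1/2,\ \gamma/d\}},
$$
where $C$ depends only on $d$, $\gamma$ and $\epsilon$. When $Q$ consists of fair coin flips, no estimator has smaller worst-case order.

**Remark 1.** Theorem 4.1 also covers effects at a given exposure level. Suppose that an exposure mapping $G_i(w_{-i})$ uses only treatments in $A_i(r_0)$. Multiply the trends and the listed arrays by the indicator of the chosen level, and set $\kappa(r)=2$ for $r<r_0$. The mapping need not be correctly specified.

**Remark 2.** The loss in (1) comes from mutual influence. Suppose that $f_i$ and every listed $g_i$ depend only on units that precede $i$ in a known order, as along a river. Lemma A.3 then applies with $H=D$ and with $A_i$ consisting of $i$ and its predecessors. The proof of Theorem 4.1 gives the same bound with $(K/n)^{1/2}$ in place of $R(K)$, with no decay at all.

## 5 Illustrations

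**Regular locations.** Write $h=K/n$. On the grid, a common integer radius $r$ gives
$$
R(K)\le\kappa(r)+\{(2r)^dh\}^{1/2}.
$$
For a lower bound, fix an integer $r\le L$. Either half of the radii are at most $r$, or half exceed $r$. Since $N_i(r)\ge r^d$,
$$
R(K)\ge\min\big\{\kappa(r)/2,\ (r^dh/2)^{1/2}\big\}.
$$
Optimizing these bounds gives the following rates.

| Spillovers | Order of $\mathfrak M(K)$ |
|---|---|
| Fixed finite range | $h^{1/2}$ |
| $\kappa(r)=e^{-r}$ | $h^{1/2}\{\log(2/h)\}^{d/2}$ |
| $\kappa(r)=\min\{1,r^{-\gamma}\}$ | $h^{\gamma/(2\gamma+d)}$ |
| $\kappa(r)=1$ for all finite $r$ | $1$ |

**Villages within counties.** Suppose there are $n/m$ counties of $m$ villages each. Counties have diameter at most $r_0$ and are more than $r_0$ apart. Take $\kappa(r)=2$ for $r\le r_0$ and zero otherwise, so interference within a county is unrestricted. The same argument gives
$$
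R(K)\asymp\min\{1,(Km/n)^{1/2}\}.
$$
In the worst case, $K$ must be small relative to the number of counties, even though the effect concerns villages and treatment varies within counties.

**Models with small $K$.** The following lists are obtained by rounding bounded parameters to accuracy $n^{-1/2}$.

- A regression that is uniformly Lipschitz in $k$ parameters has $\log|\mathcal G|=O(k\log n)$.
- A trend that is constant on each of $k$ unknown rectangles of the grid has the same order.
- On a square grid, a product of unknown row and column effects has $\log|\mathcal G|=O(\sqrt n\log n)$.
- A common but unknown response to the treatment pattern within an integer radius $r_0$ on the grid has $\log|\mathcal G|=O(2^{(2r_0)^d}\log n)$. Ignoring more distant treatments adds $\kappa(r_0)$ to $\eta$.

For sums of such components, truncated to $[-1,1]$, these costs add.

On the assignment side, suppose that the law of $W$ given $S$ is always one of $M$ candidate laws with overlap $\epsilon$. Their uniform mixture $Q$ has overlap $\epsilon$ and satisfies $K_Q\le\log M$.

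## 6 Conclusion

I give the minimax rate for the direct effect when parallel trends fails by a bounded amount of information, for arbitrary locations and spillover decay. One estimator attains it when either working model is adequate.

The rate is sharp for the least favorable working models. Particular designs can do better, as Proposition 4.1 shows. I do not determine the best rate under the outcome model alone when residuals are known to be independent. The inputs $K$ and $\kappa$ are sensitivity parameters chosen by the researcher, and the weights can be costly to compute. Fast algorithms and sharper confidence intervals remain open.

## Appendix A: Proofs

First-period outcomes are zero in every constructed model.

**Proof of Theorem 3.1.** A linear estimator has the same mean in two observationally equivalent models. Their values of $\mathbb E\tau$ therefore differ by at most $2\beta_Q(K)$.

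For the converse, note that the arrays that are bounded by one and satisfy Assumption 3 form a symmetric polytope. Let $\Pi$ be the set of joint laws of a vertex $F$ of this polytope and $W$ such that $\mathrm{KL}(P_{F,W}\|P_F\otimes Q)\le K$. This set is nonempty, convex and compact. Define
$$
\mathcal L(a,P)=\frac1n\,\mathbb E_P\sum_ia_i(W)F_i(0,W_{-i}).
$$

In any model in $\mathcal D(Q,K)$, draw a vertex $F$ with mean $f(\cdot,S)$ given $S$, independently of $W$ given $S$. Data processing shows that the law of $(F,W)$ lies in $\Pi$. By (2), the bias of $T(a)$ is $\mathcal L(a,P)$. Conversely, each element of $\Pi$ defines a model with $S=F$.

The function $\mathcal L$ is continuous and affine in each argument, the weights range over a convex set, and $\Pi$ is compact and convex. Symmetry and the minimax theorem (Sion 1958) give
$$
\beta_Q(K)=\inf_a\max_{P\in\Pi}\mathcal L(a,P)=\max_{P\in\Pi}\inf_a\mathcal L(a,P).
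$$
The weights on untreated units are unrestricted, and $\beta_Q(K)\ge0$. Hence a maximizing $P$ satisfies
$$
(1-W_i)\,\mathbb E[F_i(0,W_{-i})\mid W]=0\ \text{ for all }i,\qquad \frac1n\,\mathbb E\sum_iW_iF_i(0,W_{-i})=\beta_Q(K).
$$

Under this law, draw two copies $F,F'$ independently given $W$. In both of the following models, set $\Delta y_i(w)=0$ when $w_i=1$. When $w_i=0$, set
$$
\begin{aligned}
\Delta y_i(w)&=F_i(w)-(1-W_i)F_i'(0,W_{-i}) &&\text{with }S=F,\\
\Delta y_i(w)&=-F_i'(w)+(1-W_i)F_i(0,W_{-i}) &&\text{with }S=F'.
\end{aligned}
$$
In each line, the last term has mean zero given $(W,S)$. Both models are therefore in $\mathcal D(Q,K)$. Their observed outcomes coincide, and their values of $\mathbb E\tau$ are $-\beta_Q(K)$ and $\beta_Q(K)$. ∎

The first lemma extracts districts from an arbitrary set of locations.

**Lemma A.1.** Let $0<K\le n$. There are disjoint nonempty sets $B_1,\dots,B_J\subseteq D$ and numbers $b_c\in(0,1]$ such that $b_c\le\kappa(\operatorname{diam}B_c)$ whenever $|B_c|>1$, and
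$$
\sum_cb_c^2\le\frac K4,\qquad\sum_c|B_c|\,b_c\ge\frac{nR(K)}{16\cdot3^d}.
$$

*Proof.* For $\lambda\in(0,1]$, let
$$
\phi_i=\min_r\{\kappa(r)+\lambda N_i(r)\},\qquad\Phi=\sum_i\phi_i.
$$
These quantities are continuous in $\lambda$, and $\lambda\le\phi_i\le\min\{3,\lambda n\}$. Choose $\lambda$ so that $\lambda\Phi=K$. Substituting the minimizing radii into (1) gives
$$
nR(K)\le\Phi+(K\Phi/\lambda)^{1/2}=2\Phi.\tag{A.1}
$$

Let $s_i\ge0$ be the smallest radius whose closed ball around $i$ contains at least $\phi_i/(2\lambda)$ units. If $s_i>0$, then $\lambda N_i(s_i)<\phi_i/2$, and hence $\kappa(s_i)>\phi_i/2$.

For $t\in\{1,1/2,1/4,\dots\}$, let $U_t=\{i:\phi_i\ge2t\}$. When this set is nonempty, put $s(t)=\max_{i\in U_t}s_i$.

If $s(t)>0$, then $\kappa(s(t))\ge t$. Tile space by half-open cubes of side $s(t)$, and call a cube *heavy* if it contains at least $t/(3^d\lambda)$ units. The closed ball of radius $s_i$ around $i\in U_t$ contains at least $t/\lambda$ units. It lies within the cube of $i$ and the adjacent cubes, so one of these $3^d$ cubes is heavy. A cube that is not heavy contains fewer units than any heavy neighbor. Therefore heavy cubes contain at least $3^{-d}|U_t|$ units in total.

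If $s(t)=0$, treat each unit of $U_t$ as a heavy cube. Since $1\ge t/\lambda$ in this case, the same size bounds hold.

Process the values of $t$ in decreasing order. Whenever at least half of a heavy cube's units are unused, make its unused units a new set $B_c$ with label $t_c=t$. Then
$$
|B_c|\ge\frac{t_c}{2\cdot3^d\lambda},\qquad \kappa(\operatorname{diam}B_c)\ge t_c\ \text{ if }|B_c|>1.
$$
After step $t$, at least half of every heavy cube of that step is used. Thus at least $|U_t|/(2\cdot3^d)$ units have a label of $t$ or more.

Let $Z=\sum_c|B_c|t_c$. The dyadic numbers that are at most $t_c$ sum to $2t_c$, and those that are at most $\phi_i/2$ sum to at least $\phi_i/2$. Consequently,
$$
2Z\ge\frac1{2\cdot3^d}\sum_tt\,|U_t|\ge\frac{\Phi}{4\cdot3^d}.
$$
Set $\theta=\Phi/(8\cdot3^dZ)\le1$ and $b_c=\theta t_c$. Then $\sum_c|B_c|b_c=\Phi/(8\cdot3^d)$ and
$$
\sum_cb_c^2\le\theta^2\cdot2\cdot3^d\lambda Z\le\frac{\lambda\Phi}4=\frac K4.
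$$
Equation (A.1) completes the proof. ∎

**Lemma A.2.** Let $b\in[0,1]^J$ and $v=\sum_cb_c^2$. There is a set $\mathcal X\subset[-1,1]^J$ with $|\mathcal X|+1\le(5J)^5e^{2v}$ whose convex hull contains $(b_cx_c/2)_{c\le J}$ for every $x\in\{0,1\}^J$.

*Proof.* Let $\xi$ be uniform on $\{-1,1\}^J$, and put $\ell_x(\xi)=\prod_c(1+b_cx_c\xi_c)\ge0$. Then
$$
\mathbb E\ell_x=1,\qquad\mathbb E(\xi_c\ell_x)=b_cx_c,\qquad\mathbb E\ell_x^2\le e^v.
$$
Set $\delta=1/(4J)$, $\Gamma=e^v/\delta$ and $\tilde\ell_x=\min\{\ell_x,\Gamma\}$. Then $0\le\mathbb E(\ell_x-\tilde\ell_x)\le\mathbb E\ell_x^2/\Gamma\le\delta$.

Draw $\nu=\lceil6J\Gamma^2/\delta^2\rceil$ independent copies $\xi^1,\dots,\xi^\nu$. By Hoeffding's inequality, each sample mean of $\tilde\ell_x$ or $\xi_c\tilde\ell_x$ misses its expectation by more than $\delta$ with probability at most $2e^{-3J}$. Since $2(J+1)2^Je^{-3J}<1$, some draw makes all of them accurate at once.

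Fix such a draw and any $x$. The vector $u=\nu^{-1}\sum_k\xi^k\tilde\ell_x(\xi^k)$ has coefficients that sum to at most $3/2$, so it lies in $\frac32\operatorname{conv}\{\pm\xi^k\}$. Moreover, $(b_cx_c)_c-u$ has $\ell_1$ norm at most $2\delta J=1/2$. Let $\mathcal X$ consist of the vectors $\pm\xi^k$ and the $2J$ signed coordinate vectors. Then $(b_cx_c)_c\in2\operatorname{conv}\mathcal X$, and
$$
|\mathcal X|+1\le2\nu+2J+1\le3077J^5e^{2v}\le(5J)^5e^{2v}.\qquad∎
$$

**Proof of Theorem 3.2.** Take the sets from Lemma A.1. Define
$$
k_c=\lceil|B_c|/2\rceil,\qquad\Sigma_c(w)=\sum_{j\in B_c}w_j,\qquad\psi_c(w)=\mathbf 1\{\Sigma_c(w)\ge k_c\}.
$$
Let $Q(w)$ be proportional to $\prod_c2^{-|\Sigma_c(w)-k_c|}$, and draw $W\sim Q$. Changing one treatment changes $Q$ by a factor of at most two, so $Q$ has overlap $1/3$.

The binomial coefficient $\binom{|B_c|}{k}$ is largest at $k=k_c$, and $\sum_{k\in\mathbb Z}2^{-|k|}=3$. Hence $Q(\Sigma_c=k_c)\ge1/3$, and
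$$
\mathbb E\sum_{i\in B_c}W_i\{\psi_c(W)-\psi_c(0,W_{-i})\}=k_c\,Q(\Sigma_c=k_c)\ge\frac{|B_c|}6.\tag{A.2}
$$
Units outside the sets $B_c$ have zero outcomes below.

*Part (i).* Let $U_c$ be independent uniform variables on $[-1,1]$, independent of $W$. In the first model, take $S=(U_c)$ and
$$
\Delta y_i(w)=U_c+\tfrac14b_c\psi_c(w)(1-U_c^2),\qquad i\in B_c.
$$
For each $w$, this is an increasing bijection of $[-1,1]$ as a function of $U_c$. Assumption 2 therefore holds, with $\sigma=0$ and $K_Q=0$.

If $w,w'$ agree on $A_i(r)$ but differ on $B_c$, then $r\le\operatorname{diam}B_c$ and $\kappa(r)\ge b_c$. This verifies Assumption 3. Since $\mathbb E(1-U_c^2)/4=1/6$, equation (A.2) gives
$$
\mathbb E\tau\ge\frac1{36n}\sum_c|B_c|b_c\ge c_dR(K).
$$

In the second model, take
$$
S_c=U_c+\tfrac14b_c\psi_c(W)(1-U_c^2),
$$
and set $\Delta y_i(w)=S_c$ for all $w$ and all $i\in B_c$. The observed outcomes are unchanged, all effects are zero, and $\sigma=0$.

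Given $W$, the $S_c$ are independent. The density of $S_c$ relative to the uniform law, evaluated at $S_c$, is $\{1-b_c\psi_c(W)U_c/2\}^{-1}$. Mutual information is at most the mean divergence from any fixed reference law. Using $-\log(1-t)\le t+t^2$ for $|t|\le1/2$,
$$
K_Q=I(S;W)\le\sum_c\mathbb E\big[-\log\{1-b_c\psi_c(W)U_c/2\}\big]\le\sum_c\frac{b_c^2}{12}\le K.
$$

*Part (ii).* By Lemma A.2, we can draw $\xi\in\mathcal X$ so that $\mathbb E(\xi_c\mid W)=b_c\psi_c(W)/2$. In one model, take $S=\xi$ and $\Delta y_i(w)=\xi_c$ for $i\in B_c$. In the other, take $S$ constant and
$$
\Delta y_i(w)=\tfrac12b_c\psi_c(w)+\big\{\xi_c-\tfrac12b_c\psi_c(W)\big\}.
$$
The term in braces has mean zero given $W$. Both models satisfy Assumptions 1–3, and their observed outcomes coincide.

Let $\mathcal G$ list the at most $|\mathcal X|+1$ mean arrays that occur. Then
$$
\log(|\mathcal X|+1)\le K/2+5\log(5n)\le K.
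$$
This bounds both $\log|\mathcal G|$ and $I(\xi;W)$. By (A.2), the values of $\mathbb E\tau$ differ by at least $\sum_c|B_c|b_c/(12n)\ge c_dR(K)$. ∎

The next lemma is stated in a form that also covers Appendix B.

**Lemma A.3.** Order $D$, and take sets $\Lambda_i\subseteq A_i\subseteq D$ with $i\in\Lambda_i$. Let $H$ be a random set, independent of the model, such that $A_i\cap\Lambda_j=\emptyset$ for all $i<j$ in $H$. Assume $p_i=\Pr(i\in H)>0$ for all $i$. For $Q$ with overlap $\epsilon$, define
$$
Z_i=\mathbf 1\{W=0\text{ on }\Lambda_i\},\qquad\mathcal F_i^H=\sigma\Big(W_k:k\notin\bigcup_{j\in H,\,j\ge i}\Lambda_j\Big),
$$
$$
\pi_i^H=Q(Z_i=1\mid\mathcal F_i^H),\qquad a_i^Q=1-Z_i\,\mathbb E_H[1/\pi_i^H\mid i\in H].
$$
Set $\pi_i^H=1$ on $Q$-null conditioning events, and put $\epsilon_0=\min_i\epsilon^{|\Lambda_i|}$. Consider $M$ arrays $g$, which may depend measurably on $S$. Suppose that $|g_i|\le1$ and that $g_i$ depends on $W$ only through $A_i\setminus\Lambda_i$. Then $\pi_i^H\ge\epsilon_0$, and
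$$
\mathbb E\max_g\Big|\sum_ia_i^Qg_i\Big|\le\frac1{\epsilon_0}\Big\{\frac{K_Q+\log(2M)}2\sum_i\frac1{p_i}\Big\}^{1/2}.
$$

*Proof.* By iterated expectations, overlap persists when one conditions on fewer treatments. The chain rule then gives $\pi_i^H\ge\epsilon_0$.

Fix $H$, and let
$$
X_H(g)=\sum_{i\in H}p_i^{-1}(1-Z_i/\pi_i^H)\,g_i,\qquad v_H=\sum_{i\in H}p_i^{-2}.
$$
Work first under $P_S\otimes Q$, conditionally on $S$. The fields $\mathcal F_i^H$ increase with $i$. The variable $g_i$ is $\mathcal F_i^H$-measurable, and $Z_i$ is $\mathcal F_j^H$-measurable for every later $j\in H$. The summands are thus martingale differences, with conditional ranges of length at most $1/(\epsilon_0p_i)$. Hoeffding's lemma gives, for $t>0$,
$$
\mathbb E_{P_S\otimes Q}\exp\Big\{t\max_g|X_H(g)|\Big\}\le2M\exp\Big\{\frac{t^2v_H}{8\epsilon_0^2}\Big\}.
$$

Apply the inequality $\mathbb E_PX\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^X$ and optimize over $t$. Under the true law,
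$$
\mathbb E\max_g|X_H(g)|\le\epsilon_0^{-1}\big\{(K_Q+\log 2M)\,v_H/2\big\}^{1/2}.
$$
Finally, $\sum_ia_i^Qg_i=\mathbb E_HX_H(g)$ and $\mathbb E_Hv_H=\sum_i1/p_i$. Jensen's inequality completes the proof. ∎

**Lemma A.4.** The set $H$ in Section 4 satisfies the conditions of Lemma A.3 with $\Lambda_i=\{i\}$, and $p_i\ge1/(2^{d+2}N_i)$.

*Proof.* The disjointness condition holds by construction. Split $A_i$ into $2^d$ pieces according to the orthants around $i$. Within a piece, all distances are less than $r_i$. If $j>i$ lies in a piece, then $r_j\ge r_i$, so $A_j$ contains that piece. Therefore
$$
\sum_{j\in A_i,\ j>i}\frac1{N_j}\le2^d.
$$
The probability that any such $j$ is marked is at most $1/2$. This event is independent of the mark of $i$, so $p_i\ge q_i/2$. ∎

**Proof of Theorem 4.1.** Write
$$
\bar\kappa=\frac1n\sum_i\kappa(r_i),\qquad u=\frac1n\Big(2^{d+1}K\sum_iN_i\Big)^{1/2}.
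$$
Both sets of weights are functions of $W$ and satisfy $|a_i|\le1/\epsilon$. The noise term $\mathcal E(a)=n^{-1}\sum_ia_ie_i$ therefore has $\mathbb E|\mathcal E(a)|\le\sigma/(\epsilon\sqrt n)$. By (2) and Assumption 3,
$$
|T(a)-\tau|\le|\mathcal E(a)|+\frac{\bar\kappa}\epsilon+\Big|\frac1n\sum_ia_if_i(W^{[i]},S)\Big|.\tag{A.3}
$$

*Models in $\mathcal D(Q,K)$.* Use Lemmas A.3 and A.4, together with $\log2\le K$. For $a=a^Q$, the last term in (A.3) has mean at most $\sqrt2\,u/\epsilon$. Similarly, $\mathbb E\,\Xi(a^Q)\le\sqrt3\,u/\epsilon$. Since $|\hat\tau-T(a^Q)|\le\Xi(a^Q)$,
$$
\epsilon\,\mathbb E|\hat\tau-\tau|\le\sigma/\sqrt n+\bar\kappa+4u.
$$

*Models in $\mathcal O(\mathcal G,\eta)$.* Construct assignment weights $a^{P_W}$ from the true marginal law of $W$. They are feasible in the balancing problem. Apply Lemma A.3 to the nonrandom list $\mathcal G$, with reference law $P_W$ and a constant latent variable, so that the divergence is zero. This gives
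$$
\mathbb E\,\Xi(a^B)\le\mathbb E\,\Xi(a^{P_W})\le\sqrt2\,u/\epsilon.
$$

Let $\eta_S$ be the minimum inside the expectation in Definition 3.2. For either set of weights, (A.3) yields
$$
|T(a)-\tau|\le|\mathcal E(a)|+(\bar\kappa+\eta_S)/\epsilon+\Xi(a).
$$
In particular, the distance from $\tau$ to the interval (3) is at most $|\mathcal E(a^Q)|+(\bar\kappa+\eta_S)/\epsilon$. Projection onto an interval is 1-Lipschitz, so $|\hat\tau-\tau|$ is at most this distance plus $|T(a^B)-\tau|$. Hence
$$
\epsilon\,\mathbb E|\hat\tau-\tau|\le2\sigma/\sqrt n+2\bar\kappa+2\eta+\sqrt2\,u.
$$
Both bounds imply the theorem. ∎

**Proof of Theorem 4.2 and Corollary 4.1.** Since $N_i\ge1$, we have $R(K)\ge(K/n)^{1/2}\ge n^{-1/2}$. Theorem 4.1 then gives the upper bound.

Suppose that two models are observationally equivalent and that $\tau=0$ in the second. Any estimator $T$ has the same law in both, so
$$
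\mathbb E_1|T-\tau|+\mathbb E_2|T|\ge\mathbb E_1\tau.\tag{A.4}
$$
Theorem 3.2(i) now gives the lower bound.

With unit spacing, $N_i(r)\le(2r+1)^d$. Thus, for every $r$,
$$
(K/n)^{1/2}\le R(K)\le\kappa(r)+\{(2r+1)^dK/n\}^{1/2}.
$$
The corollary follows. ∎

**Proof of Proposition 4.1.** Let $h=K/n$. For a product law, $a_i^Q=1-(1-W_i)/Q(W_i=0)$ almost surely, whatever the radii.

Let $f_i^{(k)}$ be $f_i(W^{[i]},S)$ computed with the common radius $2^k$. Then $|f_i^{(0)}|\le1$ and $|f_i^{(k)}-f_i^{(k-1)}|\le\kappa(2^{k-1})$. Apply Lemmas A.3 and A.4 to $f^{(0)}$ and to each rescaled difference. For any integer $k_0\ge0$,
$$
\mathbb E|T(a^Q)-\tau|\le C\Big\{\sqrt h\sum_{k=0}^{k_0}2^{k(d/2-\gamma)}+2^{-k_0\gamma}\Big\}.
$$
Choosing $2^{k_0d}\asymp1/h$ proves the upper bound.

For the lower bound, let $W$ consist of fair coin flips. For an integer $s\le L$, take $J\le n/s^d$ disjoint cubes $B_c$ of side $s$ that cover at least $2^{-d}n$ units. Other units have zero outcomes. Put $x_j(w)=2w_j-1$ and $b=\kappa(s)/2$. Let $V_c$ be independent signs with mean $\theta\in[0,1]$, independent of $W$. For $i\in B_c$, compare the models
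$$
\begin{aligned}
\Delta y_i(w)&=bV_c\,x_i(w) &&\text{with }S=(V_c),\\
\Delta y_i(w)&=bS_c\prod_{j\in B_c\setminus\{i\}}x_j(w) &&\text{with }S_c=V_c\prod_{j\in B_c}x_j(W).
\end{aligned}
$$
They are observationally equivalent and satisfy Assumptions 1–3 with $\sigma=0$. The first has $K_Q=0$ and $\mathbb E\tau\ge2^{-d}b\theta$. The second has $K_Q\le J\theta^2$ and $\tau=0$.

Both $(s,\theta)=(1,\sqrt h)$ and $(s,\theta)=(\lceil h^{-1/d}\rceil,1)$ satisfy $s\le L$ and $J\theta^2\le K$. By (A.4), they give lower bounds of order $h^{1/2}$ and $h^{\gamma/d}$, respectively. ∎

## Appendix B: Spillover and Total Effects

The total effect of the realized policy is
$$
\tau_{\rm tot}=\frac1n\sum_i\mathbb E[y_{i2}(W)-y_{i2}(\mathbf 0)\mid W,S].
$$
Its spillover component is $\tau_{\rm tot}-\tau$. Define $\mathfrak M_{\rm tot}(K)$ as in Section 4, with $\tau_{\rm tot}$ in place of $\tau$.

**Theorem B.1.** On the grid, let $1\le K\le n$ and $h=K/n$. For every integer $r\ge1$, with $N=(2r-1)^d$,
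$$
c\sqrt h\le\mathfrak M_{\rm tot}(K)\le C\big\{\kappa(r)+\epsilon^{-N}\sqrt{Nh}\big\},
$$
where $c$ and $C$ are absolute positive constants. Hence, for fixed $d$, $\epsilon$ and $\kappa$ with $\kappa(r)\to0$, the total effect is uniformly consistently estimable if and only if $h\to0$.

If $\kappa(r)=\min\{1,r^{-\gamma}\}$ with $\gamma>0$, then
$$
\mathfrak M_{\rm tot}(K)\asymp\{\log(2/h)\}^{-\gamma/d},
$$
with constants that depend only on $d$, $\gamma$ and $\epsilon$.

*Proof.* In Lemma A.3, take $\Lambda_i=A_i=A_i(r)$, and let $H$ be a uniformly chosen residue class modulo $2r-1$. The neighborhoods within a class are disjoint, $p_i=1/N$, and $\epsilon_0\ge\epsilon^N$.

Add the constant array one to $\mathcal G$, and redefine $\Xi(a)=\max_g|n^{-1}\sum_ia_ig_i(\mathbf 0)|$. Consider weights $a_i=1-Z_i\omega_i$ with $1\le\omega_i\le\epsilon^{-N}$. For these weights,
$$
\Big|T(a)-\tau_{\rm tot}-\mathcal E(a)-\frac1n\sum_ia_if_i(\mathbf 0,S)\Big|\le\frac{\kappa(r)}n\sum_iZ_i\omega_i\le\kappa(r)+2\,\Xi(a).
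$$
The first inequality is Assumption 3. The second uses $\sum_iZ_i\omega_i=n-\sum_ia_i$ and $\kappa\le2$.

Let $a^B$ minimize $\Xi$ over these weights, and project $T(a^B)$ onto the interval $T(a^Q)\pm3\Xi(a^Q)$. In $\mathcal D(Q,K)$, the error is at most
$$
|\mathcal E(a^Q)|+\kappa(r)+\Big|\frac1n\sum_ia_i^Qf_i(\mathbf 0,S)\Big|+5\,\Xi(a^Q).
$$
In $\mathcal O(\mathcal G,0)$, the projection argument for Theorem 4.1 bounds the error by
$$
|\mathcal E(a^Q)|+|\mathcal E(a^B)|+2\kappa(r)+3\,\Xi(a^{P_W}).
$$
By Lemma A.3 and $\sigma\le1$, every term other than $\kappa(r)$ has mean at most $C\epsilon^{-N}\sqrt{Nh}$. This proves the general upper bound.

For the general lower bound, use the pair in the proof of Proposition 4.1 with $s=1$, $\theta=\sqrt h$ and $b=1/2$. The cubes cover the grid and neither model has interference. The pair is therefore valid for every $\kappa$, and $\tau_{\rm tot}=\tau$ in both models. The consistency statement follows from the two bounds.

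Now let $\kappa$ be polynomial. Choose the largest $r$ with $\epsilon^{-N}\le h^{-1/4}$, or $r=1$ if there is none. This gives the logarithmic upper bound.

For the matching lower bound, let $s$ be the smallest positive integer such that $m=s^d$ satisfies $2^m\ge2/h$. Since $2^n\ge2n\ge2/h$, we have $s\le L$. Take fair coin flips and cubes $B_c$ of side $s$ as before. Set
$$
S_c=\mathbf 1\{W_{B_c}\ne\mathbf 0\},\qquad\Delta y_i(w)=-\kappa(s)\,S_c\,\mathbf 1\{w_{B_c}=\mathbf 0\},\quad i\in B_c,
$$
and give other units zero outcomes. Assumptions 1–3 hold with $\sigma=0$. Every observed outcome is zero, so this model is observationally equivalent to the model in which all potential outcomes are zero.

The entropy of each $S_c$ is at most $2^{-m}(1+m\log2)$. Hence
$$
K_Q\le2n\,2^{-m}\le K,\qquad\mathbb E\tau_{\rm tot}\ge2^{-d-1}\kappa(s).
$$
Since $s\asymp\{\log(2/h)\}^{1/d}$, inequality (A.4), applied to $\tau_{\rm tot}$, completes the proof. ∎
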